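# Coded Caching with Enough Parallel Senders: The Exact Delay of Nonlinear Codes with Separable Placement, or with Local Delivery and Many Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files broadcasts to $K\le N$ users, each caching $M$ files. At the same time the users exchange data in up to $\alpha_{\max}$ disjoint groups. The optimal delay of this network has been known within a factor of 31. We determine it exactly for two classes of codes, provided that $K\ge5$ and $KM/N\ge\max\{2,\lceil K/\alpha_{\max}\rceil-1\}$. Both classes allow nonlinear coded placement and relaying. Under *separable placement*, the caches code within blocks of at most $N/K$ files and the delivery is arbitrary; the result holds for every $N\ge K$. Under *local delivery*, the placement is arbitrary and the transmissions depend only on the requested files; the result holds as $N\to\infty$. Without cooperation, our converse shows that the Maddah-Ali–Niesen tradeoff is exactly optimal in the same two settings, for every $K$ and $M$. As $K$ and $\alpha_{\max}$ grow with $M/N$ fixed, the optimal delay in either class tends to $1-\sqrt{M/N}$. Codes outside both classes are not covered.

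**Index Terms:** Cache, cooperation, coded placement, converse, delay.

## I. Introduction

Coded caching uses the users' memories to make one transmission useful to many receivers. Maddah-Ali and Niesen introduced it for a shared link [1], and Ji, Caire and Molisch adapted it to device-to-device (D2D) networks without a server [2].

Chen, Yin, You, Geng and Wu [3] combined the two. In their model the server broadcasts while several groups of users cooperate in parallel, over a flexible network of the kind introduced in [5]. They gave a scheme and proved it optimal within a factor of 31. The extended version [4] keeps this factor and leaves a smaller gap to future work.

Exact converses for caching usually assume uncoded placement. Under that assumption the shared link is solved [6], [7], and so is a single D2D link with $N\ge K$ [8], [9]. Coded placement is much harder to bound, even without cooperation. Yu, Maddah-Ali and Avestimehr [10] determined the shared-link rate within a factor of 2.00884. As $N\to\infty$, their bounds are tight when $KM/N\le1$ or $KM/N\ge\lceil (K-3)/2\rceil$, which covers every memory size only for $K\le5$.

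We prove a converse for the network of [3] that allows nonlinear coded placement. It applies to codes with separable placement for every $N\ge K$, and to codes with local delivery as $N\to\infty$. For these two classes we obtain the following results, where $t=KM/N$.

- For $K\ge5$ and $t\ge\max\{2,\lceil K/\alpha_{\max}\rceil-1\}$, we find the optimal delay exactly. Neither coded placement nor relaying reduces it. The optimal scheme caches the server's share and the users' share of a file with different redundancies, and it can be strictly faster than the scheme of [3].
- At every integer $t\ge1$ with $\alpha_{\max}(t+1)\le K$, the scheme of [3] is within a factor $1+1/t$ of optimal.
- Without cooperation, the tradeoff of [1] is exactly optimal for every $K$ and $M$.
- As $K,\alpha_{\max}\to\infty$ with $M/N\to\mu\in(0,1)$, the optimal delay tends to $1-\sqrt\mu$. The delay of [3] tends to $(1-\mu)/(1+\mu)$.

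The closest earlier technique comes from exact-repair regenerating codes. Prakash and Krishnan [11] and Duursma [12] bounded linear codes by repeatedly intersecting subspaces in a fixed order. Tian [13] extended their bound to nonlinear codes by iterating conditional copies. The basic round of our converse is a version of that step, although we use none of their theorems.

Three further ingredients are needed here:

1. The copies are built from other files of the library, so the caches may mix files. This uses a conditioning argument known as pinning or correlation rounding [14], [15].
2. The files move from one user to the next between rounds, which gives the exact slopes.
3. One-time pads, introduced at rounds that depend on the audience, account for the fact that a sender cannot receive.

Section II defines the model and Section III states the results. Section IV gives the scheme, and Section V concludes. The converse and the optimality proofs are in the appendices.

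## II. System Model and Problem Definition

Write $[n]=\{1,\dots,n\}$. The server holds $N\ge K$ independent files $W_1,\dots,W_N$, each uniform on $\{0,1\}^F$. Before the demands are known, user $k\in[K]$ stores
$$Z_k=\phi_k(W_1,\dots,W_N),$$
which takes at most $2^{MF}$ values. Put $\mu=M/N$ and $t=K\mu$.

The demand $\mathbf d\in[N]^K$ is then announced, and delivery takes at most $RF$ slots. In each slot:

- the server broadcasts one bit to all users;
- the users form at most $\alpha_{\max}\le\lfloor K/2\rfloor$ disjoint groups, and in each group one member sends one bit to the others.

The groups and senders may depend on the slot and on $\mathbf d$, but not on the file contents. We describe a slot by its *pattern* $\mathbf g=(g_1,\dots,g_\alpha)$, where $g_a$ is the number of listeners in group $a$. The admissible patterns satisfy
$$0\le\alpha\le\alpha_{\max},\qquad g_a\ge1,\qquad \sum_a(g_a+1)\le K .$$
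At the end, user $k$ estimates $W_{d_k}$ from its cache and everything it received.

This is the model of [3] with two extensions. A user's bit may depend on all its earlier receptions as well as its cache, so relaying is allowed. We also allow $\alpha_{\max}=0$, which is the model of [1].

We consider two classes of schemes.

- **Separable placement.** The library is partitioned into blocks of at most $N/K$ files. Each cache is a tuple with one component per block, and each component is an arbitrary function of the files in its block. The delivery is unrestricted. Uncoded placement and every file-by-file coded placement are of this form.
- **Local delivery.** For each demand, every transmitted bit is a function of the requested files. The placement is unrestricted.

The schemes of [1]–[3] belong to both classes.

A delay $R$ is *achievable* in a class if, for every $\epsilon>0$, the class contains schemes with arbitrarily large $F$ whose error probability is at most $\epsilon$ for every user and demand. The infima of the achievable delays are denoted by $R^*_{\rm sep}$ and $R^*_{\rm loc}$.

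## III. Main Results

A *mode* $\omega=(j;\mathbf g)$ consists of an integer $0\le j\le K-1$ and an admissible pattern. Define
$$x_\omega=\frac{j+1}{K-j}+\sum_a\frac{g_a}{K-g_a},\qquad 
y_\omega=\frac{j(j+1)}{K-j}+\sum_a\frac{g_a^2}{K-g_a}.$$
Let $R_{\rm U}(t)$ be the lower convex envelope of the point $(K,0)$ and the points $(y_\omega/x_\omega,\,1/x_\omega)$.

**Theorem 1.** For all $N\ge K$ and $0\le M\le N$, both $R^*_{\rm sep}$ and $R^*_{\rm loc}$ are at most $R_{\rm U}(t)$.

*Proof.* See Section IV. ∎

For $\rho\in[K]$ and $0\le g\le K-1$, define
$$c_\rho=\frac{\rho(2K-\rho+1)}{K+1},\qquad \lambda_\rho=\frac{\rho(\rho+1)}{K+1},$$
$$V_\rho(g)=\binom\rho2+\frac g2-\Delta_\rho(g),\qquad \Delta_\rho(g)=\frac{K}{K-g}\binom{(\rho-g)^+}{2}.$$
Then $c_1<\dots<c_K=K$. With $D_\rho=\binom{K-\rho+1}{2}$, expansion gives
$$V_\rho(g)=\frac{g(K+1)}2-\frac{gD_\rho}{K-g}=\frac{K+1}{2}\cdot\frac{g(c_\rho-g)}{K-g}\qquad\text{for } g\le\rho. \tag{1}$$
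Set $\lambda(c_\rho)=\lambda_\rho$ and $v(c_\rho,g)=2V_\rho(g)/(K+1)$. Extend both to $c\in[c_1,K]$ by linear interpolation in $c$, and put
$$\Gamma(c)=\lambda(c)+\max_{\mathbf g}\sum_a v(c,g_a),\qquad R_{\rm L}(t)=\max_{c_1\le c\le K}\frac{c-t}{\Gamma(c)} .$$

**Theorem 2.** For all $N\ge K$ and $0\le M\le N$,
$$R^*_{\rm sep}\ge R_{\rm L}(t),\qquad R^*_{\rm loc}\ge R_{\rm L}(t)-\frac{C_K}{\sqrt N},$$
where $C_K$ depends only on $K$.

*Proof.* See Appendix A. ∎

The constant that the proof gives is large, of order $2^{O(K^2)}$. The bound for separable placement has no error term.

The two bounds meet when there are enough senders to cover all users with groups of size about $t+1$.

**Theorem 3.** Let $K\ge5$, $\alpha_{\max}\ge1$, and
$$t\ \ge\ t_0:=\max\{2,\lceil K/\alpha_{\max}\rceil-1\}.$$
Then $R^*_{\rm sep}=R_{\rm U}(t)$ for every $N\ge K$, and $R^*_{\rm loc}\to R_{\rm U}(t)$ as $N\to\infty$ with $K$ and $t$ fixed.

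*Proof.* See Appendix B. ∎

For $\alpha_{\max}=\lfloor K/2\rfloor$, the condition is simply $t\ge2$. When $\alpha_{\max}=0$, the function $R_{\rm U}$ is the piecewise linear curve of [1] through the points $(j,\frac{K-j}{j+1})$, $0\le j\le K$.

**Corollary 1.** Let $\alpha_{\max}=0$. For every $K$ and $t$, the tradeoff of [1] equals $R^*_{\rm sep}$ for every $N\ge K$, and it equals the limit of $R^*_{\rm loc}$ as $N\to\infty$.

*Proof.* Theorem 2 gives the lower bounds $(c_\rho-t)/\lambda_\rho$. The $\rho$th bound is the line through the corner points $j=\rho-1$ and $j=\rho$. ∎

At integer $t$, the delay reported in [3] is
$$R_{\rm C}=\min_{1\le\alpha\le\alpha_{\max}}\frac{K-t}{1+t+\alpha\min\{\lfloor K/\alpha\rfloor-1,t\}} .$$

**Corollary 2.** Let $\alpha_{\max}\ge1$, and let $t\ge1$ be an integer with $\alpha_{\max}(t+1)\le K$. Then $R_{\rm C}\le(1+1/t)R^*_{\rm sep}$ for every $N\ge K$. The same bound holds with $\liminf_{N\to\infty}R^*_{\rm loc}$ in place of $R^*_{\rm sep}$.

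*Proof.* Write $\alpha=\alpha_{\max}$. The server can broadcast every user transmission itself. This multiplies the delay by at most $1+\alpha$ and preserves both classes. By Corollary 1, the optimal delay is therefore at least $(K-t)/((1+\alpha)(1+t))$. On the other hand, $R_{\rm C}\le(K-t)/(1+t+\alpha t)$. The ratio is at most $1+\alpha/(1+t+\alpha t)<1+1/t$. ∎

For $K\ge5$ and $\alpha_{\max}\ge1$, every integer $t\ge2$ falls under Theorem 3 or Corollary 2.

**Theorem 4.** Let $K\to\infty$, $\alpha_{\max}\to\infty$ and $M/N\to\mu\in(0,1)$, with any $N\ge K$. Then $R^*_{\rm sep}$ and $R^*_{\rm loc}$ both tend to $1-\sqrt\mu$.

*Proof.* See Appendix C. ∎

In the same limit $R_{\rm C}\to(1-\mu)/(1+\mu)$, which is larger by the factor $(1+\sqrt\mu)/(1+\mu)$. The reason is that cooperation among groups of size $o(K)$ already keeps almost every user listening, and needs only a vanishing share of the cache. Nearly all the memory should go to the part of each file that the server delivers.

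## IV. Proof of Theorem 1

The scheme runs the deliveries of [1] and [2] on separate layers. The groups are scheduled by permuting the users, as in [5].

Fix a mode $\omega=(j;\mathbf g)$ and write $x=x_\omega$.

**Placement.** Split each file into layers $0,1,\dots,\alpha$ of relative sizes
$$\frac{j+1}{(K-j)x},\qquad \frac{g_a}{(K-g_a)x}\quad(a\in[\alpha]).$$
Divide layer $0$ equally among the $j$-subsets of $[K]$, and layer $a$ equally among the $g_a$-subsets. A user stores the pieces whose subset contains it. This uses memory $t=y_\omega/x$.

**Delivery by the server.** For every set $S$ of $j+1$ users, the server sends the XOR, over $k\in S$, of the layer-$0$ piece of $W_{d_k}$ indexed by $S\setminus\{k\}$. The total length is $(K-j)/(j+1)$ times the layer size, which is $F/x$.

**Delivery by the users.** Split each piece of layer $a$ into $g_a$ equal parts, one for each user storing it. For every set $S$ of $g_a+1$ users and every $i\in S$, user $i$ sends one XOR to $S\setminus\{i\}$. It combines, over $k\in S\setminus\{i\}$, user $i$'s part of the piece of $W_{d_k}$ indexed by $S\setminus\{k\}$. These messages have equal lengths and total length $F/x$.

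In both deliveries each listener knows all terms except its own, so every user recovers its file.

It remains to run the layers in parallel. Fix disjoint groups of sizes $g_a+1$, each with a designated sender. Apply each of the $K!$ permutations of the users for $F/(xK!)$ slots, and let group $a$ serve layer $a$. Every sender–group pair of that layer then receives the same number of slots, so the delay is $1/x$.

The point $(K,0)$ needs no delivery. Memory sharing gives all rational convex combinations for suitable $F$. Since $R_{\rm U}$ is continuous and nonincreasing, the theorem follows. The placement is uncoded and the delivery is local. ∎

**Example 1.** Take $K=10$, $\alpha_{\max}=5$ and $t=4$, the parameters discussed in [3], where $R_{\rm C}=6/13\approx0.4615$. The modes $(5;2,2,3)$ and $(5;4,4)$ give the points $(580/149,\,70/149)$ and $(85/19,\,15/38)$. The envelope at $t=4$ lies on their chord and equals $150/329\approx0.4559$. By Theorem 3, no separable placement does better, whatever the delivery.

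## V. Conclusions

For $K\ge5$ and $t\ge t_0$, we determined the optimal delay with user cooperation under separable placement, and under local delivery as $N\to\infty$. Nonlinear coding and relaying bring no gain in these settings.

Two questions remain open. The first is the exact delay for $t<t_0$, where we have Theorem 2 and Corollary 2 but no matching result in general. The second concerns codes outside both classes. Our proof does not handle a signal that is masked by cached symbols of unrequested files when the placement is not separable.

## Appendix A: Converse Proof

We prove a slightly stronger statement, which is also used in Appendix C.

**Proposition 1.** Suppose delay $R$ is achievable with local delivery when each user is also given a free message of at most $\beta F$ bits, which may depend on the whole library. Then, for every $c\in[c_1,K]$,
$$(1-\beta)c-t\le R\,\Gamma(c)+O_K(N^{-1/2}).$$

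Taking $\beta=0$ and using $\Gamma(c)\ge\lambda_1$ gives the bound on $R^*_{\rm loc}$ in Theorem 2. The bound on $R^*_{\rm sep}$ follows by letting $N'\to\infty$ in the next lemma.

### A. From separable placement to local delivery

**Lemma 1.** If delay $R$ is achievable with separable placement and $N$ files, then it is achievable with local delivery, the same $\mu$, and any number $N'\ge K$ of files.

*Proof.* Let each new file $\mathcal L_n$, $n\in[N']$, be an independent copy of the whole original library. User $k$ stores $\phi_k(\mathcal L_n)$ for every $n$, so $\mu$ is unchanged.

Index the original files by $\mathbb Z_N$ so that the blocks are intervals, and let $b=\lfloor N/K\rfloor$. For each $u\in\mathbb Z_N$, the $K$ indices $u+(k-1)b$, $k\in[K]$, lie in different blocks.

Given a new demand $\mathbf d$ and an index $u$, form a hybrid library. Take the block containing $u+(k-1)b$ from $\mathcal L_{d_k}$, and take all remaining blocks from $\mathcal L_{d_1}$. The hybrid is uniformly distributed. By separability, every user knows its cache for the hybrid.

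Run the original delivery on the hybrid, with user $k$ requesting index $u+(k-1)b$. As $u$ ranges over $\mathbb Z_N$, user $k$ obtains all of $\mathcal L_{d_k}$. The transmissions depend only on requested files. The delay is $R$, and the error probability grows by a factor of at most $N$. ∎

The rest of this appendix proves Proposition 1.

### B. Symmetry and decoupling

A *user message* is a pair $m=(i_m,A_m)$ with $i_m\notin A_m\ne\emptyset$. Let $X_m(\mathbf d)$ collect the bits sent by user $i_m$ in slots where its set of listeners is exactly $A_m$. Let $X_0(\mathbf d)$ be the server's signal. We use only demands with distinct entries.

Apply the scheme to $N!K!$ independent sub-libraries, under all relabelings of files and users, as in [16]. This preserves the delay, the memory and locality. It multiplies the error probability by at most a constant, since $N$ and $K$ are fixed while the error tends to zero.

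After this step, $X_m(\mathbf d)$ has a length $\ell_mF$ that depends only on $|A_m|$. Counting slot by slot gives
$$\sum_m\ell_m\,v(c,|A_m|)\le R\max_{\mathbf g}\sum_a v(c,g_a). \tag{2}$$
Let $\epsilon$ be the new error probability, and put $\epsilon'=\epsilon+1/F$.

Next, label the files by a uniformly random permutation. From now on, all entropies are conditioned on this permutation and divided by $F$. They are therefore invariant under any permutation of the file labels.

For each user message $m$, introduce a sufficiently large supply of *pads*. These are uniform strings of $\ell_mF$ bits, independent of each other and of everything else. They are used only in the proof.

Let $L=(K+K2^{K-1})^K$ and $q=\lfloor\sqrt N\rfloor$. We may assume $qL\le N/2$, since otherwise the error term makes the proposition trivial. Put
$$\delta=\frac Lq,\qquad \mu'=\frac{M}{N-qL}.$$
Both $\delta$ and $\mu'-\mu$ are $O_K(N^{-1/2})$.

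**Lemma 2.** For each user $k$ there is a variable $C_k$, consisting of $Z_k$, some files with labels greater than $L$, and all pads of the messages $m$ with $k\in A_m$, with these properties.

1. $I(W_n;C_k)\le\mu'$ for $n\in[L]$.
2. If $G_1,\dots,G_r$ are functions of pairwise disjoint sets of pads and of files labeled in $[L]$, then
$$\sum_iH(G_i|C_k)-H(G_1,\dots,G_r|C_k)\le\delta. \tag{3}$$

*Proof.* For $0\le n<N$, let $\iota_n=I(Z_k;W_{n+1}|W_1,\dots,W_n)$. By label invariance and independence of the files, this sequence is nondecreasing. It lies in $[0,1]$ and has sum at most $M$.

Hence some $n\in\{0,L,\dots,(q-1)L\}$ satisfies $\iota_{n+L}-\iota_n\le1/q$. Include the files $W_{L+1},\dots,W_{L+n}$ in $C_k$. Then $I(W_1;C_k)=\iota_n\le M/(N-n)\le\mu'$, and
$$\sum_{i=1}^LH(W_i|C_k)-H(W_1,\dots,W_L|C_k)=\sum_{i=0}^{L-1}(\iota_{n+i}-\iota_n)\le\delta .$$
Adding the pads to this list of variables does not change the left side, because each pad is either contained in $C_k$ or independent of everything else. The left side is a conditional divergence from the product of the marginals. It cannot increase when variables are dropped, merged, or processed separately. This proves (3). ∎

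An *item* is a pair $(U,Y)$. Its *root* $U$ is a file labeled in $[L]$ or a pad. Its side information $Y$ is a function of such files and pads. Define
$$h=H(U|Y),\qquad b_k=I(U;C_k|Y).$$
A *copy* of an item is obtained by relabeling its files within $[L]$ and replacing its pads by other pads of the same messages. Copies have the same values of $h$ and $b_k$.

Items $(U_p,Y_p)$ built on disjoint sets of files and pads are independent. By (3) and subadditivity, they also satisfy
$$H\big((U_p)_p\,\big|\,(Y_p)_p,C_k\big)\ge\sum_pH(U_p|Y_p,C_k)-\delta. \tag{4}$$

### C. The rounds

Fix $\rho\in[K]$. Give each user message a *start time* $\sigma_m\in[\rho+1]$, to be chosen later. Message $m$ is *on* in round $s$ if $\sigma_m\le s$.

In each round $s=1,\dots,\rho$ there is an ordered list of *positions*. Each user owns one file position, and one pad position for each of its outgoing messages that is on. Positions are ordered by owner, and a user's pad positions precede its file position.

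Every position holds an input item. In round 1, each file position holds a file with no side information. When a message is first on, its position holds one of its pads with no side information.

A round has three steps.

1. Take copies $(U_p,Y_p)$ of the input items on disjoint sets of files and pads. Write $U=(U_p)_p$ and $Y=(Y_p)_p$. Let $\mathbf d$ be the demand in which each user requests the root at its file position.
2. Let $X$ consist of $X_0(\mathbf d)$ and, for every message $m$ that is on, the XOR of $X_m(\mathbf d)$ with the root at its pad position. The output item at position $p$ is
$$\big(U_p,\ (Y,X,U_{>p})\big),$$
where $U_{>p}$ denotes the roots at later positions.
3. Form the inputs of the next round. Outputs at pad positions stay in place. The output at file position $k<K$ moves to file position $k+1$, and the output at file position $K$ is discarded. File position $1$ receives a fully revealed file $(W,W)$.

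By locality, **$X$ is a function of $U$**. There are at most $K+K2^{K-1}$ positions, so no round uses more than $L$ files.

For orientation, consider the scheme of [1]. After round $s$, the hidden part of the file at position $k$ is the part stored by at least $s$ of the users $1,\dots,k$. Over all $s$, these sizes add up to $k\mu$. Lemma 4 below yields the corresponding upper bound for arbitrary caches.

Write $h_p,b_{k,p}$ for the input values in the current round, and $h'_p,b'_{k,p}$ for the output values. In round $s$, let $o_k^s$ be the sum of $h'_p$ over the positions owned by user $k$, and let $u_s=\sum_ko_k^s$.

We note that
$$o_k^s=0\qquad\text{for }k<s. \tag{5}$$
Indeed, by step 3 and induction, the input roots at file positions $1,\dots,s-1$ are determined by their side information. If $p$ is a pad position owned by $k<s$, then $(Y,U_{>p})$ determines every requested file. It therefore determines the corresponding message, and $X$ reveals the pad.

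### D. Two inequalities

The first inequality says that short transmissions leave much of each file hidden.

**Lemma 3.** For $s\in[\rho]$,
$$u_s\ge K-s+1-sR-\sum_m(s-\sigma_m)^+\ell_m .$$

*Proof.* By the chain rule and independence of the inputs,
$$u_s=H(U|Y,X)\ge\sum_ph_p-R-\sum_{m:\sigma_m\le s}\ell_m .$$
For $s=1$, we have $\sum_ph_p=K+\sum_{m:\sigma_m=1}\ell_m$. For $s>1$, the discarded item has $h\le1$, so
$$\sum_ph_p\ge u_{s-1}-1+\sum_{m:\sigma_m=s}\ell_m .$$
The claim follows by induction. ∎

The second inequality charges the hidden parts to the caches. Fix a user $k$ and a round $s$. Divide the positions into four classes:

- $E$, the positions owned by users before $k$;
- $P$, the pad positions of user $k$;
- $f$, the file position of user $k$;
- $Q$, all later positions.

Put $T=P\cup\{f\}$ and
$$\xi_k^s=\beta+\epsilon'+\sum_{m:\,k\in A_m,\ \sigma_m>s}\ell_m .$$

**Lemma 4.**
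$$o_k^s+\sum_{p\in E}b'_{k,p}\ \le\sum_{p\in E\cup\{f\}}b_{k,p}+\xi_k^s+2\delta .$$

*Proof.* From $(X,C_k)$, user $k$ knows the server's signal and every incoming message that is on. Given also its other incoming messages and its free message, it knows everything it receives. It can then estimate its file. It can also compute its own transmissions, and these reveal its own pads through $X$. Fano's inequality gives
$$H(U_T|X,C_k)\le\xi_k^s. \tag{6}$$

Let $S=(Y_{E\cup\{f\}},U_Q)$. The chain rule, followed by dropping conditioning, gives
$$\begin{aligned}
o_k^s+\sum_{p\in E}h'_p&=H(U_{E\cup T}|Y,X,U_Q)\\
&\le H(U_{E\cup T}|S,X)\\
&=\sum_{p\in E\cup\{f\}}h_p+H(U_P)-H(X|S).
\end{aligned} \tag{7}$$
The last step uses independence of the inputs and the fact that $X$ is a function of $U$.

That fact and (3) also give
$$\begin{aligned}
I(U_E;Y_{P\cup Q}|S,X,U_T,C_k)&\le I(U_E;Y_{P\cup Q}|S,U_T,C_k)\\
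&\le I(U_{E\cup\{f\}},Y_{E\cup\{f\}};U_{P\cup Q},Y_{P\cup Q}|C_k)\le\delta .
\end{aligned}$$
Using this bound, then (6), and then (4), we obtain
$$\begin{aligned}
\sum_{p\in E}(h'_p-b'_{k,p})&=H(U_E|Y,X,U_T,U_Q,C_k)\\
&\ge H(U_E|S,X,U_T,C_k)-\delta\\
&\ge H(U_{E\cup T}|S,X,C_k)-\xi_k^s-\delta\\
&=H(U_{E\cup T}|S,C_k)-H(X|S,C_k)-\xi_k^s-\delta\\
&\ge\sum_{p\in E\cup\{f\}}(h_p-b_{k,p})+H(U_P)-H(X|S)-\xi_k^s-2\delta .
\end{aligned} \tag{8}$$
In the last line, (4) is applied to the given items on $E\cup\{f\}$, the roots on $P$ with no side information, and the revealed roots on $Q$. The pads $U_P$ are independent of $C_k$, because a sender is not among its own listeners.

Subtracting (8) from (7) proves the lemma. ∎

Step 3 makes Lemma 4 telescope. The inputs on $E\cup\{f\}$ in the next round are the current outputs on $E$, one revealed file, and the new pads of senders before $k$. The revealed file has $b_k=0$. A new pad has $b_k=\ell_m$ if $k\in A_m$, and $b_k=0$ otherwise. In round 1, the $k$ files contribute at most $k\mu'$.

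Summing Lemma 4 over $s\le\min\{k,\rho\}$ therefore gives
$$\sum_{s\le\min\{k,\rho\}}o_k^s\le k\mu'+\min\{k,\rho\}(\beta+\epsilon'+2\delta)+\sum_{m:\,k\in A_m}\ell_m\Big(\mathbf 1\{k>i_m,\ k\ge\sigma_m\}+\min\{k,\sigma_m-1\}\Big).$$

Now sum over $k$. By (5), the left sides add up to $\sum_{s\le\rho}u_s$, which Lemma 3 bounds from below. We also have
$$\sum_{k=1}^K\min\{k,\rho\}=\sum_{s=1}^\rho(K-s+1)=\frac{K+1}2c_\rho .$$
It follows that
$$\frac{K+1}2\Big[(1-\beta-\epsilon'-2\delta)c_\rho-K\mu'\Big]\le\binom{\rho+1}2R+\sum_m\ell_m\kappa_m, \tag{9}$$
where, for $m=(i,A)$ with start time $\sigma$,
$$\kappa_m=\binom{\rho-\sigma+1}2+\sum_{k\in A}\min\{k,\sigma-1\}+\big|\{k\in A:k>i,\ k\ge\sigma\}\big| .$$

### E. Choice of the start times

**Lemma 5.** The start times can be chosen so that, for every $g$, the average of $\kappa_m$ over the messages with $|A_m|=g$ equals $V_\rho(g)$.

*Proof.* If $g\ge\rho$, take $\sigma=1$. On average $g/2$ listeners follow the sender, so the mean is $\binom\rho2+g/2=V_\rho(g)$.

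Suppose $g<\rho$, and put $r=\rho-g$. List the elements of $[K]\setminus A$ as $w_1<\dots<w_{K-g}$, and take $\sigma=w_r+1$. Then $\sigma\le\rho+1$, and exactly $n=\rho-\sigma+1$ elements of $A$ are at least $\sigma$.

For $k\in A$ with $k\ge\sigma$, the number $k-\sigma+1$ counts the members and the nonmembers of $A$ in $[\sigma,k]$. Hence
$$\sum_{k\in A}k=\sum_{k\in A}\min\{k,\sigma-1\}+\binom{n+1}2+\sum_{u>r}|A\cap(w_u,K]| .$$
The last term of $\kappa_m$ equals $n-|A\cap[\sigma,i)|$. Therefore
$$\kappa_m=\sum_{k\in A}k-\sum_{u>r}|A\cap(w_u,K]|-|A\cap[\sigma,i)| .$$

For a uniformly random $A$, the nonmembers cut $A$ into $K-g+1$ gaps, each of mean size $\gamma=g/(K-g+1)$. The three terms have the following means.

- The first has mean $g(K+1)/2$.
- The second counts $\sum_{u>r}(K-g-u+1)=D_\rho$ gaps, so it has mean $\gamma D_\rho$.
- The sender is $w_u$ for a uniform $u$, and the third term then counts $(u-r)^+$ gaps. Its mean is $\gamma D_\rho/(K-g)$.

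The mean of $\kappa_m$ is thus $g(K+1)/2-gD_\rho/(K-g)$, which is $V_\rho(g)$ by (1). ∎

Since $\ell_m$ depends only on $|A_m|$, Lemma 5 turns (9) into
$$(1-\beta)c_\rho-t\le\lambda_\rho R+\sum_m\ell_m\,v(c_\rho,|A_m|)+K\epsilon'+O_K(N^{-1/2}).$$
This holds for every $\rho$ with the same lengths $\ell_m$. Interpolate between consecutive values of $\rho$, apply (2), and let $\epsilon'\to0$. This proves Proposition 1, and with it Theorem 2. ∎

## Appendix B: Proof of Theorem 3

By Theorems 1 and 2, it suffices to show that $R_{\rm L}(t)\ge R_{\rm U}(t)$ for $t_0\le t<K$. The case $t=K$ is trivial. We first show that large groups can be ignored.

**Lemma 6.** Let $K\ge5$ and $t_0\le\rho\le K-1$. For every admissible pattern $\mathbf g$, there is an admissible pattern $\mathbf g'$ with all entries at most $\rho$ such that
$$\sum_aV_r(g_a)\le\sum_aV_r(g'_a)\qquad\text{for both }r=\rho\text{ and }r=\rho+1 .$$

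*Proof.* By (1), $\Delta_r$ is convex for $g\le r$. It is nonnegative and vanishes for $g\ge r-1$. So $\Delta_r$ is convex and nonincreasing, and $V_r$ is concave and increasing.

Let $\mathbf g$ have $\alpha$ entries; the case $\alpha=0$ is trivial. Put $\alpha_0=\lceil K/(\rho+1)\rceil$. Since $\rho\ge t_0$, we have $\alpha_0\le\alpha_{\max}$.

If $\alpha\ge\alpha_0$, partition all $K$ users into $\alpha$ groups whose sizes differ by at most one. These sizes lie between $2$ and $\rho+1$. By monotonicity and concavity, this pattern works.

Suppose $1\le\alpha<\alpha_0$. Then $K\ge\rho+2$, and
$$\sum_aV_r(g_a)\le\alpha\binom r2+\frac{K-\alpha}2\le(\alpha_0-1)\binom r2+\frac{K-\alpha_0+1}2 .$$
It is therefore enough to partition all users into $\alpha_0$ groups, with $1\le g'_a\le\rho$, so that
$$\sum_a\Delta_r(g'_a)\le\binom r2-\frac12. \tag{10}$$

Let $e=\alpha_0(\rho+1)-K$, so $0\le e\le\rho$. Choose
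$$\mathbf g'=\begin{cases}(\rho-e,\rho,\dots,\rho),&e<\rho,\\(1,\rho-1,\rho,\dots,\rho),&e=\rho.\end{cases}$$
Entries equal to $\rho$ contribute nothing to (10). The first entry contributes at most $\Delta_r(1)$, and
$$\binom r2-\frac12-\Delta_r(1)=r-\frac32-\frac1{K-1}\binom{r-1}2\ge\frac{r-1}2>0 .$$
This settles every case except $e=\rho$ with $r=\rho+1$. There the entry $\rho-1$ also contributes, and we need
$$\frac K{K-\rho+1}\le\rho-\frac12-\frac1{K-1}\binom\rho2 .$$
Since $K\ge\rho+2$, the left side is at most $(\rho+2)/3$, and the right side is at least $(\rho+1)/2-1/(\rho+1)$. This suffices for $\rho\ge3$. For $\rho=2$, we have $K=3\alpha_0-2$, so $K\ge5$ forces $K\ge7$. The left side is then at most $7/6$ and the right side is at least $4/3$. ∎

Put $p_c(j)=(c-j)/(K-j)$ and
$$\Lambda(c)=\max_\omega(cx_\omega-y_\omega)=\max_{(j;\mathbf g)}\Big[(j+1)p_c(j)+\sum_ag_ap_c(g_a)\Big].$$

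Let $c\in[c_\rho,c_{\rho+1}]$ with $t_0\le\rho\le K-1$. Then
$$\lambda(c)=(\rho+1)p_c(\rho),\qquad v(c,g)=g\,p_c(g)\quad(g\le\rho).$$
Both identities hold at the two endpoints, by direct substitution and (1), and all terms are linear in $c$. Lemma 6 now gives
$$\Gamma(c)\le\Lambda(c)\qquad\text{for }c_{t_0}\le c\le K. \tag{11}$$

Take a supporting line of $R_{\rm U}$ at $t$. Since $R_{\rm U}(t)>0=R_{\rm U}(K)$, it has the form $\tau\mapsto(c-\tau)/\Lambda_0$, with $t<c\le K$ and $\Lambda_0>0$. It lies on or below the point of every mode, so $\Lambda_0\ge\Lambda(c)$. Hence
$$R_{\rm U}(t)\le\frac{c-t}{\Lambda(c)}. \tag{12}$$
If $c\ge c_{t_0}$, then (11) and (12) complete the proof.

Suppose instead that $c<c^*:=c_{t_0}$. Put
$$z=K-c^*=\frac{(K-t_0)(K-t_0+1)}{K+1}.$$
The forward differences of $(j+1)p_{c^*}(j)$ and $j\,p_{c^*}(j)$ are, respectively,
$$1-\frac{z(K+1)}{(K-j)(K-j-1)}\qquad\text{and}\qquad1-\frac{zK}{(K-j)(K-j-1)} .$$
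Both are negative for $t_0\le j\le K-2$.

So $\Lambda(c^*)$ is attained by a mode $\omega$ in which $j$ and all $g_a$ are at most $t_0$. The ratio $t_\omega=y_\omega/x_\omega$ is a weighted average of these integers, so $t_\omega\le t_0\le t$. Consequently,
$$\frac{c-t}{\Lambda(c)}\le\frac{c-t}{x_\omega(c-t_\omega)}\le\frac{c^*-t}{x_\omega(c^*-t_\omega)}=\frac{c^*-t}{\Lambda(c^*)} .$$
Thus (12) also holds with $c^*$ in place of $c$, and (11) applies. ∎

## Appendix C: Proof of Theorem 4

*Upper bound.* Fix $0<u<\sqrt\mu$. Use the mode with $j=\lfloor uK\rfloor$ and with $\alpha=\min\{\alpha_{\max},\lfloor\sqrt K\rfloor\}$ groups, each having $\lfloor K/\alpha\rfloor-1$ listeners. Then
$$x_\omega\to\frac u{1-u}+1=\frac1{1-u},\qquad \frac{y_\omega}K\to\frac{u^2}{1-u}.$$
The memory fraction tends to $u^2<\mu$, and the delay tends to $1-u$. Apply Theorem 1 and let $u\uparrow\sqrt\mu$.

*Lower bound.* By Lemma 1 with $N'=N$, it suffices to consider local delivery. Fix $K_0$, and let all users beyond the first $K_0$ request the same file as user 1. The server's signal then depends only on the files requested by the first $K_0$ users.

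Each of these users receives at most $RF$ bits through cooperation. Treat those bits as its free message. Proposition 1 then applies with $K_0$ users, no cooperation, and $\beta=R$. Since $c_\rho+\lambda_\rho=2\rho$, it gives
$$2\rho R\ge\frac{\rho(2K_0-\rho+1)}{K_0+1}-K_0\frac MN-O_{K_0}(N^{-1/2})$$
for every $\rho\in[K_0]$.

The error term vanishes because $N\ge K\to\infty$. Choose $\rho=\lceil K_0\sqrt\mu\rceil$, and then let $K_0\to\infty$. We obtain
$$\liminf R\ge\frac{2\sqrt\mu-2\mu}{2\sqrt\mu}=1-\sqrt\mu .$$
∎
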